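# A Worst-Case Lower Bound on Disclosure in Algebraic Schemes for Association Rule Mining

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the scheme of Zhang, Wang and Zhao, a data provider applies a linear map to its transaction, rounds the result and adds noise. The data miner then mines the reports with no support recovery. We ask whether a better map can make this design both accurate and private. For every $\varepsilon$ we construct arbitrarily large survey databases on which it cannot, as long as all providers use the same map. On these databases, every such perturbation that preserves the supports of items and pairs to within $\varepsilon^{O(1)}$ is close to a renaming of the items. The miner therefore recovers each answer of a random provider with probability $1-\varepsilon$. The map may have any rank, and the required accuracy does not depend on the size of the database.

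## 1 Introduction

We consider association rule mining with one data miner and many data providers. Randomization schemes [2, 3] distort every transaction and leave the miner to correct the supports. Zhang, Wang and Zhao [1] proposed an algebraic alternative. The miner sends a *perturbation guidance* consisting of $k$ eigenvectors. Each provider projects its transaction onto their span and rounds the result, and the reports are mined as they stand. The argument that a transaction cannot be deduced from its report is that the projection is singular.

This design leaves much room for tuning. One could replace the projection by another matrix, give every item its own threshold, or change the noise. We bound what all these changes can achieve together. Our results concern an explicit family of surveys, with one guidance for all providers and noise that is independent across items.

- **Accuracy forces almost complete disclosure.** If supports of itemsets of size at most two are preserved to within $\gamma=\varepsilon^{O(1)}$, the miner recovers each answer with probability $1-\varepsilon$ (Theorem 1). For fixed $\varepsilon$, this already holds on sampled databases whose number of transactions is linear in the number $n$ of items (Corollary 1).
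- **Accuracy forces linear rank.** On a survey with $q$ blocks of questions, the least rank of an accurate perturbation lies between $q/2$ and $12q$. For fixed $\varepsilon$ this is $\Theta(n)$ (Theorem 2).
- **The obstacle is the single rounding step.** On the same surveys, a composition of two rounded linear maps is just as accurate and, for fixed $\varepsilon$, reads only $O(\log\log n)$ blocks (Theorem 3).

Sect. 2 gives the models and reviews earlier work. Sect. 3 presents the database and two lemmas on functions of independent variables. Sect. 4 proves the disclosure bound, Sect. 5 treats rank and composition, and Sect. 6 concludes.

## 2 Approaches

### 2.1 Model of Data and Perturbations

A transaction is a vector $t\in\{0,1\}^n$, and a database $T$ is a list of $m$ transactions. A perturbation $R$ maps $t$ to a possibly random report $R(t)\in\{0,1\}^n$. For an itemset $B$ and a uniformly random row $t$ of $T$, put

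$$supp(B)=\Pr[B\subseteq t],\qquad supp'(B)=\Pr[B\subseteq R(t)].$$

The *rounding* $R^0$ of $R$ is the deterministic map that reports item $g$ exactly when $\Pr[R(t)_g=1\mid t]>1/2$.

**Definition 1.** *A perturbation $R$ is linear if the bits of $R(t)$ are independent given $t$, and there are a real $n\times n$ matrix $W$ and thresholds $\tau_g$ such that*

$$R^0(t)_g=1\iff (tW)_g\ge\tau_g .$$

*Its rank is the least rank of such a $W$.*

The perturbation of [1] has $W=V_kV_k'$, where $V_k$ is the guidance, and $\tau_g=1-\rho_{\mathrm t}$. It then inserts each item outside $t$ with probability $\rho_{\mathrm m}$. For $\rho_{\mathrm m}\le 1/2$ it is linear of rank at most $k$. The definition also covers independent noise added before rounding, and independent bit flips after it.

### 2.2 Model of the Data Miner

The miner is honest but curious, and knows the perturbation it has issued. We allow it to choose $R$ with full knowledge of $T$, which only strengthens a lower bound.

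We require one $R$ to be accurate for the whole database. The protocol of [1] updates its guidance as reports arrive. Our bound applies to each guidance that is accurate by itself, but not to a sequence of inaccurate ones whose errors cancel. Some such restriction is necessary. Otherwise the miner could take $W=0$ and use the thresholds to dictate a synthetic transaction to each provider.

### 2.3 Previous Approaches to Disclosure

Many attacks on multiplicative perturbation are known [4], including attacks on singular projections [5]. They estimate the data from real-valued, unrounded outputs. They do not give a bound that holds for every accurate choice of matrix and thresholds.

Reconstruction attacks from marginals [6, 7] apply to all mechanisms, but they need a support error of order at most $1/\sqrt m$. Lower bounds for itemset sketches [8] allow constant error, but they count the bits in a summary of the whole database. Neither can force the disclosure of individual transactions at constant error, as Theorem 3 illustrates.

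The closest results come from independent component analysis. An invertible linear mixture of independent non-Gaussian sources is a scaled permutation if its outputs are pairwise independent [9]. Yeredor [10] studies the analogue over finite fields. Nguyen and Zheng [11] prove one for OR mixtures, which are special threshold functions.

These theorems assume exact independence. For independent fair bits, they do not extend to general thresholds with an error independent of $n$. Indeed, by the central limit theorem, majority votes in nearly orthogonal directions turn $O(\log n)$ fair bits into $n$ nearly uncorrelated ones. We construct sources for which such an extension does hold. To our knowledge it is the first of its kind.

### 2.4 Our Approach

A threshold function cannot separate two points from two others that have the same sum. This is the classical property of 2-asummability [12]. We deduce from it that, however the input is divided in two, one part usually predicts a given reported answer.

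The predicting parts behave like the decisive coalitions in the ultrafilter proof of Arrow's theorem [13]. Robust statements of that type go back to Kalai [14]; see [15] for their relation to linearity testing. We use the linearity test [16, 17] to find a single predicting block. That block may vary with the transaction, and overlapping questions are then used to show that it is fixed.

## 3 The Database and Related Components

### 3.1 The Survey

Let $p$ be a large integer and let $q\ge1$. Throughout, $p$ exceeds a suitable absolute constant, and the constants in $O(\cdot)$ are absolute unless stated otherwise.

A provider holds $q$ *blocks* $x=(x_1,\dots,x_q)$. Each block consists of four *symbols*:

$$x_i=(a_i,b_i,c_i,d_i)\in\Omega=[p^3]\times[p]\times[p]\times[p].$$

Three questions are asked about block $i$. Their answers are, in order,

$$(a_i,b_i),\qquad (b_i,c_i),\qquad (c_i,d_i).$$

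For each question and each set $J$ of one or two possible answers, there is an item $J$. It is present when the answer lies in $J$. This defines the transaction $t(x)$, on $n\le qp^8$ items. On the items of one question, the bit vector produced by answer $v$ is called the *pattern* of $v$.

The database $T_{p,q}$ has one row $t(x)$ for every $x\in\Omega^q$. In a random row, all $4q$ symbols are independent and uniform.

The overlap between questions matters. Consider instead two independent answers $u,v\in\{0,\dots,r-1\}$, and report $(u,v)$ if $u+v\ge r$ and $(v,u)$ otherwise. This preserves all supports and is far from any fixed renaming. It is also linear. Item $J$ of the first question is given by the sign of $\pm4^{u}\pm4^{r-v-1/2}$, where each term is positive when its answer lies in $J$. The second question uses the reciprocal weights.

### 3.2 The Square Test

Let $x$ be a tuple of independent variables with finite ranges, and let $G$ be a function of $x$. For a set $Y$ of variables, let $x^Y$ be $x$ with the variables in $Y$ redrawn. Put

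$$\Delta_G(Y)=\Pr[G(x)\ne G(x^Y)].$$

The triangle inequality gives

$$\Delta_G(Y\cup Z)\le\Delta_G(Y)+\Delta_G(Z),\qquad \Delta_G(Y)\le2\Delta_G(Z)\ \text{ if }Y\subseteq Z.\tag{1}$$

For the second bound, compare both $x$ and $x^Y$ with a common $x^Z$.

Let $Y$ and $Z$ be disjoint. Draw two values for $Y$, two for $Z$, and one for the remaining variables, all independently. The *$(Y,Z)$-square* has four corners $x^{uv}$, $u,v\in\{0,1\}$, where $x^{uv}$ uses value $u$ of $Y$ and value $v$ of $Z$. We say that $G$ *fails* the square if

$$\{G(x^{00}),G(x^{11})\}\cap\{G(x^{01}),G(x^{10})\}=\emptyset .$$

If $G$ does not fail, two adjacent corners have the same value.

**Lemma 1.** *If $G$ fails the $(Y,Z)$-square with probability at most $\xi$, then*

$$\Delta_G(Z)^2\le 2\,(1-\Delta_G(Y))+\xi .$$

*Proof.* Given all draws outside $Y$, the two events $G(x^{u0})\ne G(x^{u1})$, $u=0,1$, are independent and equally likely. So both occur with probability at least $\Delta_G(Z)^2$. When they do, either $G$ fails, or $G(x^{0v})=G(x^{1v})$ for some $v$. Each of these two equalities has probability $1-\Delta_G(Y)$. ∎

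### 3.3 Finding a Predicting Variable

The next lemma is the main tool. Its bounds do not depend on the number of variables.

**Lemma 2.** *Let $0<\theta<1$, and let $G$ be a function of independent variables $x_1,\dots,x_q$. Suppose that every value of $G$ has probability at most $\theta^{14}$. Suppose also that, for every $S\subseteq[q]$, $G$ fails the $(S,S^c)$-square with probability at most $\theta^4$. Then with probability $1-O(\theta)$ over $x$ there is an $i$ such that*

$$\Pr_y[G(y)=G(x)\mid y_i=x_i]\ge\theta^{13},$$

*where $y$ is an independent copy of $x$.*

*Proof.* Put $\eta=\theta^4$ and $\kappa=\theta^{13}$. For a value $\alpha$, write

$$\mu_\alpha=\Pr[G=\alpha],\qquad g_\alpha^S(x)=\Pr_y[G(y)=\alpha\mid y_S=x_S],\qquad P_S(x)=g^S_{G(x)}(x).$$

Call $S$ *heavy* at $x$ if $P_S(x)\ge\eta$, and *light* otherwise. Markov's inequality gives $\Pr[g^S_\alpha\ge\eta]\le\mu_\alpha/\eta$.

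*(a) One side is heavy.* Fix $S$, and let $N$ be the set of points at which $S$ and $S^c$ are both light. By two applications of Cauchy–Schwarz, all corners of the $(S,S^c)$-square lie in $N$ with probability at least $\Pr[N]^4$. Given a corner in $N$, a specified adjacent corner has the same value with probability less than $\eta$. Hence $\Pr[N]^4\le4\eta+\theta^4$, and $\Pr[N]\le2\theta$.

*(b) The other side is very light.* Call $S$ *irregular* at $x$ if $S$ is light and, in addition, either $S^c$ is light or $P_S(x)\ge\eta/2$. Since $g^S_\alpha$ and $g^{S^c}_\alpha$ are independent,

$$\Pr[P_S\ge\eta/2,\ P_{S^c}\ge\eta]\le\sum_\alpha 2\mu_\alpha^2/\eta^2\le2\theta .$$

Together with (a), a fixed $S$ is irregular with probability at most $4\theta$.

*(c) Heaviness is nearly linear.* Let $\psi_x(S)$ be $1$ if $S$ is heavy at $x$, and $0$ otherwise. Fix $S_1,S_2$ and let $S_3$ be their symmetric difference. We claim that

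$$\Pr_x[\psi_x(S_1)+\psi_x(S_2)+\psi_x(S_3)\text{ is odd}]\le10\theta.\tag{2}$$

Suppose the sum is odd, and replace each light set by its complement. Outside an event of probability $6\theta$, the three resulting sets are heavy, by (a). An even number of sets were complemented. So there are four possible triples, and in each of them every index lies in zero or two sets.

For such a triple, events $E_1,E_2,E_3$ that depend on the respective sets of variables satisfy

$$\Pr[E_1\cap E_2\cap E_3]\le(\Pr[E_1]\Pr[E_2]\Pr[E_3])^{1/2}.$$

This is the Loomis–Whitney inequality, which also follows from two applications of Cauchy–Schwarz. So all three sets are heavy with probability at most $\sum_\alpha(\mu_\alpha/\eta)^{3/2}\le\theta$. This proves (2).

*(d) Some variable is pivotal.* Now choose the sets uniformly at random. By (b), (c) and Markov's inequality, with probability $1-O(\theta)$ the point $x$ has two properties:

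- at most $1/100$ of all sets are irregular at $x$;
- the sum in (2) is odd for at most $1/100$ of all pairs $(S_1,S_2)$.

Fix such an $x$. The linearity testing theorem [16, 17] says that a function $\mathbb F_2^q\to\mathbb F_2$ that violates additivity on a fraction $e$ of pairs differs from some linear function on a fraction at most $e$ of points. So there is a set $U$ with $\psi_x(S)=|S\cap U|\bmod 2$ for all but $1/100$ of the sets $S$. The set $U$ is nonempty, since otherwise $98/100$ of the sets would be irregular.

Pick $i\in U$. At least a quarter of all sets have $i\notin S$ and $|S\cap U|$ even. Discard those that are irregular, and those for which the parity formula fails at $S$ or at $S\cup\{i\}$. At least a fifth of all sets remain, and each satisfies

$$i\notin S,\qquad P_S(x)<\eta/2,\qquad P_{S\cup\{i\}}(x)\ge\eta,\qquad P_{S^c}(x)\ge\eta.\tag{3}$$

*(e) A pivotal variable predicts by itself.* Fix $S$. Let $H_S$ be the event that some $i$ satisfies (3) together with $P_{\{i\}}(x)<\kappa$.

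The functions $g_\alpha^{S\cup\{i\}}-g_\alpha^S$, $i\notin S$, are projections of the indicator of $G=\alpha$ onto mutually orthogonal subspaces. Bessel's and Chebyshev's inequalities give

$$\sum_{i\notin S}\Pr\big[g_\alpha^{S\cup\{i\}}-g_\alpha^S\ge\eta/2\big]\le4\mu_\alpha/\eta^2.\tag{4}$$

Given $x_{S\cup\{i\}}$, the conditional expectation of $g_\alpha^{S^c}$ is $g_\alpha^{\{i\}}$. If this is below $\kappa$, then $g_\alpha^{S^c}\ge\eta$ has conditional probability at most $\kappa/\eta$. The event in (4) is determined by $x_{S\cup\{i\}}$. Summing over $i$ and $\alpha$, we obtain

$$\Pr[H_S]\le4\kappa/\eta^3=4\theta .$$

A point that has the properties in (d) but violates the conclusion of the lemma lies in $H_S$ for a fifth of all $S$. Such points therefore have probability at most $20\theta$. ∎

## 4 Analysis on Accuracy and Privacy

### 4.1 Accuracy Metric

We ask for accuracy only on the smallest itemsets.

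**Definition 2.** *A perturbation is $\gamma$-accurate on $T$ if every itemset $B$ with $|B|\le2$ satisfies $supp'(B)\ge supp(B)-\gamma$, and satisfies $supp'(B)\le\gamma$ when $supp(B)=0$.*

These are the bounds on false drops and false positives of [1], for sizes one and two, with the minimum support set so that exactly the itemsets that occur are frequent. They follow in particular from $|supp'(B)-supp(B)|\le\gamma$.

**Lemma 3.** *Let $R$ be linear and $\gamma$-accurate on a database whose rows all have the form $t(x)$. For each question, with probability $1-O(p^{24}\gamma)$, the reports $R(t)$ and $R^0(t)$ agree on its items and show the pattern of an answer.*

*Proof.* Let the question have $r\le p^4$ answers. Let $s_v$ be the support of item $\{v\}$, so that $\sum_vs_v=1$. Let $E_v$ be the event that $R(t)$ contains this item.

We have $\Pr[E_v]\ge s_v-\gamma$, and $\Pr[E_v\cap E_w]\le\gamma$ for $v\ne w$. Hence $\sum_v\Pr[E_v]\le1+\binom r2\gamma$, and so $\Pr[E_v]\le s_v+r^2\gamma$.

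If $J=\{v,w\}$, the itemset consisting of $\{v\}$ and $J$ has support $s_v$. So $E_v$ occurs without $J$ with probability at most $(r^2+1)\gamma$. If $v\notin J$, then $E_v$ occurs together with $J$ with probability at most $\gamma$. Thus $R(t)$ shows the pattern of $v$ with probability at least $s_v-O(r^3\gamma)$. It shows no pattern with probability $O(r^4\gamma)$.

Two patterns differ in at least two items. So, given $t$ and all other bits, at most one value of the bit $R(t)_g$ completes a pattern. By independence, given $t$, the probability of showing no pattern is at least that of the less likely value of this bit. The latter is $\Pr[R(t)_g\ne R^0(t)_g\mid t]$. A union bound over the at most $r^2$ items finishes the proof. ∎

### 4.2 Privacy Metric

A *renaming* consists of a permutation of the blocks and, for every question, a permutation of its answers. It induces a permutation $\sigma$ of the items.

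**Definition 3.** *A perturbation $R$ is an $\varepsilon$-renaming on $T$ if there is a renaming $\sigma$ such that, for every block, $R(t)$ and $\sigma(t)$ agree on all items of that block with probability at least $1-\varepsilon$.*

An $\varepsilon$-renaming offers almost no privacy. The miner knows $R$ and can apply $\sigma^{-1}$ to each report. It then obtains any given block of a random provider exactly, with probability at least $1-\varepsilon$.

**Theorem 1.** *There are absolute constants $C$ and $p_0$ such that, for all $p\ge p_0$ and $q\ge1$, every linear perturbation that is $p^{-40}$-accurate on $T_{p,q}$ is a $Cp^{-1/480}$-renaming on $T_{p,q}$.*

For $\varepsilon\le1/2$, taking $p=\varepsilon^{-O(1)}$ gives the statement in the introduction. The privacy level $\delta$ of [1] does not register this disclosure. It counts only infrequent items, and here every item is frequent.

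### 4.3 Proof of Theorem 1

Put

$$\theta=p^{-1/60},\qquad\kappa=\theta^{13},\qquad K=4/\kappa^2 .$$

Then $K^2/p$ and $K/(\kappa p)$ are both $O(\theta)$. Let $\mathcal A,\mathcal B,\mathcal C,\mathcal D$ be the sets of all $a$-, $b$-, $c$- and $d$-symbols.

**Step 1: Reading the report.** If $R^0(t(x))$ shows the pattern of $v$ on a question, call $v$ the reported answer. Take any two distinct questions. By Lemma 3 and accuracy, each pair of answers is reported with probability at least its true probability minus $O(p^{-16})$. There are at most $p^8$ pairs. Hence

$$\text{the reported and true pairs of answers have total variation distance }O(p^{-8}).\tag{5}$$

Fix a block $j$ of the report until Step 7. By (5), except with probability $O(p^{-8})$, its three answers exist and agree on the shared symbols. They then come from a single element $F(x)\in\Omega$. On the exceptional event, give $F$ a fixed value.

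Let $F_1,F_2,F_3$ be the three answers determined by $F$, and let $F_b,F_c$ be its two middle symbols. Applying (5) to the first and third questions shows that every value of $F$ has probability at most $2p^{-6}$. So every value of $F_1$ has probability at most $2p^{-4}$. Every value of $F_2,F_3,F_b$ or $F_c$ has probability at most $2/p$.

Call disjoint sets $Y,Z$ of symbols *separated* if no question reads a symbol from both. We use three kinds of separated pairs:

- $\mathcal A$ and $\mathcal C\cup\mathcal D$;
- $\mathcal D$ and $\mathcal A\cup\mathcal B$;
- a set of blocks and its complement.

On a separated square, each item is unaffected by $Y$ or unaffected by $Z$, so

$$t(x^{00})+t(x^{11})=t(x^{01})+t(x^{10}).\tag{6}$$

Suppose that $F_l$ fails this square and no corner is exceptional. Then $R^0$ reports the item $J=\{F_l(x^{00}),F_l(x^{11})\}$ at $x^{00}$ and $x^{11}$, and at neither of the other corners. The linear form of this item is then at least $2\tau_J$ on the left side of (6) and less than $2\tau_J$ on the right, which is impossible.

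So each $F_l$ fails each separated square with probability $O(p^{-8})$. Lemma 1 applies to all separated pairs, and Lemma 2 applies with the blocks as variables.

**Step 2: The three answers have a common source.** For $G\in\{F_1,F_2,F_3,F_b,F_c\}$ and a value $\alpha$, define the list

$$\Lambda_G(\alpha)=\{(i,\omega)\in[q]\times\Omega:\ \Pr[G=\alpha\mid x_i=\omega]\ge\kappa\}.$$

Since $\Pr[G=\alpha]\le\kappa/2$, the argument for (4), with $S=\emptyset$ and $\kappa$ in place of $\eta$, gives

$$|\Lambda_G(\alpha)|\le Kp^6\Pr[G=\alpha].\tag{7}$$

Suppose that $x$ and $y$ are each uniform, and that the pairs $(x_i,y_i)$ are independent over $i$. Then (7) gives

$$\Pr\big[\exists\,\alpha,\ i\ne i':\ (i,x_i),(i',y_{i'})\in\Lambda_G(\alpha)\big]\le\sum_\alpha K^2\Pr[G=\alpha]^2=O(\theta).\tag{8}$$

The same bound holds for a fixed $i=i'$ if $x_i$ and $y_i$ are independent.

Let the *source* $\iota_l(x)$ be the least $i$ with $(i,x_i)\in\Lambda_{F_l}(F_l(x))$. By Lemma 2 it exists with probability $1-O(\theta)$.

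Both $F_1$ and $F_2$ determine $F_b$. Hence $\Lambda_{F_b}(F_b(x))$ contains both $\Lambda_{F_1}(F_1(x))$ and $\Lambda_{F_2}(F_2(x))$. Apply (8) with $y=x$, and argue in the same way with $F_c$. This gives

$$\Pr[\iota_1(x)=\iota_2(x)=\iota_3(x)]=1-O(\theta).\tag{9}$$

**Step 3: The first answer ignores $\mathcal C\cup\mathcal D$.** Let $y=x^{\mathcal A}$. If $F_1(x)=F_1(y)$ and $\iota_1(x)$ exists, then $\Lambda_{F_1}(F_1(y))$ contains some pair $(i,x_i)$.

By (7), this list has at most $2Kp^2$ entries. The $a$-symbols of $x$ are independent of $y$, so each entry matches $x$ with probability at most $p^{-3}$. Therefore $1-\Delta_{F_1}(\mathcal A)\le O(\theta)+2K/p=O(\theta)$. Lemma 1 gives

$$\Delta_{F_1}(\mathcal C\cup\mathcal D)=O(\theta^{1/2}).\tag{10}$$

**Step 4: The third answer ignores $\mathcal A\cup\mathcal B$.** Now let $y=x^{\mathcal D}$. By (1), (9) and (10), except with probability $O(\theta^{1/2})$, we have $F_1(x)=F_1(y)$ and $\iota_1(x)=\iota_3(x)$. If also $F_3(x)=F_3(y)$, then some pair $(i,x_i)$ lies in

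$$L(y)=\Lambda_{F_1}(F_1(y))\cap\Lambda_{F_3}(F_3(y)).$$

A pair $(i,\omega)$ belongs to at most $1/\kappa$ of the lists $\Lambda_{F_3}(\beta)$. So (7) gives

$$\mathbb E|L(y)|\le2p^{-6}\sum_{\alpha,\beta}|\Lambda_{F_1}(\alpha)\cap\Lambda_{F_3}(\beta)|\le2K/\kappa .$$

The $d$-symbols of $x$ are independent of $y$, so each entry of $L(y)$ matches $x$ with probability at most $1/p$. Therefore $1-\Delta_{F_3}(\mathcal D)=O(\theta^{1/2})$. Lemma 1 gives

$$\Delta_{F_3}(\mathcal A\cup\mathcal B)=O(\theta^{1/4}).\tag{11}$$

**Step 5: The source is fixed.** Let $y=x^{\mathcal C\cup\mathcal D}$ and $z=y^{\mathcal A\cup\mathcal B}$. Then $z$ is independent of $x$. By (10) and (11), except with probability $O(\theta^{1/4})$,

$$F_1(x)=F_1(y)\quad\text{and}\quad F_3(y)=F_3(z).\tag{12}$$

By (8) and (9), again except with probability $O(\theta^{1/4})$,

$$\iota_1(x)=\iota_1(y)=\iota_3(y)=\iota_3(z)=\iota_1(z).$$

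Thus two independent copies of $\iota_1$ agree with probability $1-O(\theta^{1/4})$, and its most likely value has at least that probability. Call this value $\pi(j)$. By (9), all three sources equal $\pi(j)$ with probability $1-O(\theta^{1/4})$.

The same coupling controls the second answer. Under (12), $F_2(x)=F_2(y)$ implies $F_c(x)=F_c(z)$, and $F_2(y)=F_2(z)$ implies $F_b(x)=F_b(z)$. Each of these consequences has probability at most $2/p$. So $\Delta_{F_2}(\mathcal C\cup\mathcal D)$ and $\Delta_{F_2}(\mathcal A\cup\mathcal B)$ are both $1-O(\theta^{1/4})$. Lemma 1 and (1) give

$$\Delta_{F_2}(\mathcal A\cup\mathcal D)=O(\theta^{1/8}).\tag{13}$$

**Step 6: Each reported answer is a renamed true answer.** Let $i=\pi(j)$, and let $y$ be $x$ with block $i$ redrawn. Except with probability $O(\theta^{1/4})$, we have $\iota_l(x)=\iota_l(y)=i$. In that case $F_l(x)=F_l(y)$ puts $(i,x_i)$ and $(i,y_i)$ in a common list. This has probability $O(\theta)$, by the remark after (8). Lemma 1 therefore gives

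$$\Delta_{F_l}(\text{all blocks other than }i)=O(\theta^{1/8}).$$

Combine this with (10), (11) and (13), using (1). Redrawing every symbol that question $l$ of block $i$ does not read changes $F_l$ with probability $O(\theta^{1/8})$. Fix the best values for the redrawn symbols. We obtain a map $\phi_l$ such that, with probability $1-O(\theta^{1/8})$, $F_l$ equals $\phi_l$ applied to the true answer to that question.

By (5), $F_l$ is within $O(p^{-8})$ of uniform. So the range of $\phi_l$ misses only an $O(\theta^{1/8})$ fraction of the answers. Changing $\phi_l$ on the same fraction of its arguments makes it a permutation.

**Step 7: Different blocks have different sources.** Suppose that $\pi(j)=\pi(j')$ with $j\ne j'$. By Step 6, the first answers reported in blocks $j$ and $j'$ lie in a fixed set of $p^4$ pairs with probability $1-O(\theta^{1/8})$. By (5), that set has probability at most $p^{-4}+O(p^{-8})$, a contradiction.

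So $\pi$ is a permutation, and together with the maps $\phi_l$ it defines a renaming. Lemma 3 lets us pass from $R^0$ back to $R$. The error in each block is $O(\theta^{1/8})=O(p^{-1/480})$. ∎

### 4.4 Databases with Few Transactions

The database $T_{p,q}$ has exponentially many rows, but a sample of it suffices.

**Corollary 1.** *Let $p$ be sufficiently large, and let $T$ consist of $m\ge p^{83}n$ independent random rows of $T_{p,q}$. With probability at least $1-e^{-n}$, every linear perturbation that is $p^{-65}$-accurate on $T$ is an $O(p^{-1/480})$-renaming on $T$.*

*Proof.* Intersections of two halfspaces in $\mathbb R^n$ have VC dimension $O(n)$ [18]. For a class of VC dimension $D$, with probability $1-\beta$, all empirical frequencies are within $O(\sqrt{(D+\ln(1/\beta))/m})$ of the true ones [19, Theorem 6.8]. So we may assume that every such intersection has the same frequency in $T$ and in $T_{p,q}$, up to $p^{-41}$.

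By Lemma 3, $R^0$ is $O(p^{-41})$-accurate on $T$. It is therefore $p^{-40}$-accurate on $T_{p,q}$. Theorem 1 gives a renaming $\sigma$ with error $\varepsilon=Cp^{-1/480}$.

Fix a question. For each answer $v$, consider the event that both $R^0(t)$ and $\sigma(t)$ contain item $\{v\}$. These events are disjoint, and each is an intersection of two halfspaces. Their total probability is at least $1-\varepsilon$ on $T_{p,q}$, and hence at least $1-\varepsilon-p^{-37}$ on $T$.

A pattern is determined by its singleton item. So Lemma 3 shows that, on $T$, $R(t)$ and $\sigma(t)$ agree on the question with probability $1-O(\varepsilon)$. A block has three questions, and the claim follows. ∎

The corollary holds for all perturbations at once. It thus covers guidance computed from $T$ itself, such as the eigenvectors of $T'T$.

## 5 Overhead and Composition

The overhead estimate of [1] treats the rank $k$ as a small constant. On our surveys it must grow linearly.

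**Theorem 2.** *For sufficiently large $p$, every linear perturbation that is $p^{-40}$-accurate on $T_{p,q}$ has rank greater than $q/2$. There is a linear perturbation of rank at most $12q$ with $R(t)=t$ on every row.*

*Proof.* Suppose the rank is $k\le q/2$. On a $k$-dimensional space, $n$ threshold conditions produce at most $\sum_{h\le k}\binom nh$ bit vectors. This number is at most $(2en/q)^{q/2}\le(2ep^8)^{q/2}$. So $R^0(t)$ has entropy at most $q(4\log_2p+2)$.

By Theorem 1 and Lemma 3, each block can be recovered from $R^0(t)$ with error probability $\varepsilon=O(p^{-1/480})$. By Fano's inequality, $R^0(t)$ has entropy at least $q(6(1-\varepsilon)\log_2p-1)$. For large $p$ the two bounds conflict.

For the upper bound, number the answers to each question. If the true answer is $v$, then $v,v^2,v^3,v^4$ are linear forms in the singleton items. Item $\{u,w\}$, where $u=w$ is allowed, is present exactly when

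$$-(v-u)^2(v-w)^2\ge0 .$$

This is a threshold condition on these four forms, and there are $3q$ questions. ∎

Since $q\ge n/p^8$, an accurate guidance $V_k$ has $\Omega(n^2)$ entries for fixed $p$. The upper bound also shows that a highly singular matrix may hide nothing once its output is rounded.

Finally, the disclosure is not forced by the supports themselves. The following construction uses the standard fact that a small sample preserves supports (see [8]).

**Theorem 3.** *Fix $p$ and $\gamma>0$. For all sufficiently large $q$, some composition of two deterministic linear perturbations is $\gamma$-accurate on $T_{p,q}$ and depends on only $O(\log\log n)$ blocks.*

*Proof.* Let $s$ be the least positive integer with $M=p^{6s}\ge\gamma^{-2}\ln(2n)$. For large $q$ we have $s=O(\log\log n)$, $s\le q$ and $M\le n$.

Draw $M$ independent random rows $t_u$, indexed by $u\in\Omega^s$. By Hoeffding's inequality, the probability that some itemset of size at most two has its support changed by more than $\gamma$ is at most $2n^2e^{-2M\gamma^2}<1$. Fix a sample for which this does not happen.

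The first map writes the $M$ indicators of $(x_1,\dots,x_s)=u$, padded with zeros. Each indicator is an AND of $2s$ items. The second map reports item $g$ if the indicator of some $u$ with $g\in t_u$ is set, which is an OR. Both maps are linear perturbations. The report is $t_{(x_1,\dots,x_s)}$, a uniform row of the sample. ∎

This construction uses prior knowledge of the supports, so it is not a mining protocol. Theorem 1 shows that with one rounding step, even that knowledge does not help.

## 6 Final Remarks

We have shown that no choice of matrix, thresholds or independent noise makes the algebraic scheme both accurate and private on every database, when all providers use one guidance and the miner performs no support recovery. On our surveys, an accurate report is essentially the transaction with its items renamed.

This is a worst-case result. Its exponents are large and we have not optimized them, so it says nothing about the accuracy levels in the experiments of [1]. Two questions remain open. One is whether almost complete disclosure is still forced when supports are preserved only to a small constant relative error. The other is what can be proved when the guidance changes during the collection and must be learned from the reports alone.
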